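# MINIMAX-OPTIMAL UPDATE RULES FOR A BATCH OF STOCHASTIC GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much one-step descent a bounded update can guarantee from $n$ unbiased gradient observations in $\mathbb R^d$, when the gradient has known norm $\mu$ and the conditional noise variance is at most $\sigma^2$. For one observation the answer is known to be $pH$, where $p=\mu^2/(\mu^2+\sigma^2)$ and $H$ is the noiseless descent. We extend this theorem to batches. Let $L$ be the smoothness constant, $R$ the update bound, and $\delta=(1-LR/\mu)_+$. For $n\ge2$ and in every dimension, the minimax value equals $[1-(1-p)^n]H$ if and only if $\delta^2(\sigma^2/\mu^2-n)\ge n-1$. An explicit one-pass rule attains it. Averaging the batch before applying the single-observation rule is optimal if and only if $\delta=0$ and $n\le d+1$. For $\delta=0$, we also find the value for every batch size, exactly when $d=1$ and within a factor $1+O(1/d)$ otherwise. For large batches and $d\ge2$, the optimal loss is asymptotically that of averaging divided by $1+\delta$.

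## 1 INTRODUCTION

A stochastic optimizer usually draws several gradients at the current point, averages them, and clips the result. Anonymous (2026) determined the best bounded update from a single observation: a calibrated clipping rule retains the fraction $\mu^2/(\mu^2+\sigma^2)$ of the noiseless descent, and no rule guarantees more. That work leaves multiple observations open. Its rule can be applied to the batch mean, but the mean may discard useful information. This raises the question: *what descent can be guaranteed from the whole batch, and when does its mean suffice?*

We optimize over all bounded measurable functions of the batch. The optimal value lies between two bounds, one from averaging and one from repeating the least-favorable law for a single observation. They coincide at $n=1$, where they recover the known theorem. For $n\ge2$ we determine exactly when each bound is attained.

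The upper bound is attained when the update cap is active and the noise exceeds an explicit threshold. The optimal rule maintains an affine upper bound on its loss as a function of the unknown direction, and each observation contracts this bound in all directions at once. The lower bound is attained only when the cap is inactive and the batch has at most $d+1$ elements. We then treat larger batches, obtaining an exact scalar formula and sharp estimates in higher dimensions.

## 2 RELATED WORK

**Exact design of stochastic updates.** The closest work is Anonymous (2026). We take from it the descent criterion, the two-point law, and the use of quadratic certificates. Sanabria (2027) computes minimax values for a scalar regret criterion with one observation, and with two i.i.d. observations of unknown scale. Grimmer & Shen (2026) derive exact guarantees and optimal stepsizes for SGD on smooth convex functions. Nobile & Grohs (2026) prove convergence rates for per-sample clipping. We optimize the entire map from a batch of vectors to an update.

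**Inference under moment constraints.** Catoni (2012) showed that nonlinear estimators improve on the deviations of the sample mean. Van Parys & Zwart (2026) identify the optimal error exponent for scalar moment classes, with guarantees that cover martingale data. Nishiyama (2022) gives the sharp one-observation total variation bound for prescribed means and variances. Our main results give exact finite-sample values over a whole sphere of possible means. The recursive certificate is in the spirit of the Burkholder method (Foster et al., 2018).

**Extremal channels and linear estimation.** Among binary-input symmetric channels of equal $\chi^2$-capacity, the erasure channel and the binary symmetric channel are extremal (Roozbehani & Polyanskiy, 2019). Both appear below as least-favorable laws, against classes that also allow asymmetric and dependent noise. Our scalar proof uses Lindeberg replacement for multilinear polynomials, as in Mossel et al. (2010). The near-optimality of linear rules in high dimension goes back to Pinsker (1980). The large-batch estimate uses median-of-means localization (Nemirovsky & Yudin, 1983) and the van Trees inequality (Gill & Levit, 1995).

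## 3 THE DECISION PROBLEM FOR A BATCH OF OBSERVATIONS

Throughout, $\mu,\sigma,L,R>0$ and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{clip}_r$ for projection onto the centered ball of radius $r$.

### 3.1 Descent and the observation model

Let $f$ have an $L$-Lipschitz gradient, with $\nabla f(x)=\mu e$ and $\|e\|=1$. Then

$$f(x)-f(x-u)\ge\Phi_e(u):=\mu\langle e,u\rangle-\tfrac L2\|u\|^2,$$

with equality for quadratics with Hessian $LI_d$. The noiseless benchmark is $H=\max_{\|u\|\le R}\Phi_e(u)$.

Let $\mathcal P_e^n$ consist of the laws of $(G_1,\dots,G_n)$ such that, for every $i$,

$$\mathbb E[G_i\mid G_1,\dots,G_{i-1}]=\mu e,\qquad \mathbb E\big[\|G_i-\mu e\|^2\mid G_1,\dots,G_{i-1}\big]\le\sigma^2. \tag{1}$$

A rule is a Borel map $T:(\mathbb R^d)^n\to\mathbb R^d$ with $\|T\|\le R$. It may depend on $(\mu,\sigma,L,R)$. Define

$$V_n=\sup_T\ \inf_{\|e\|=1}\ \inf_{P\in\mathcal P_e^n}\mathbb E_P\,\Phi_e\big(T(G_1,\dots,G_n)\big). \tag{2}$$

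Let $V_n^{\rm iid}\ge V_n$ be the value when the observations must also be i.i.d. The results depend on

$$p=\frac{\mu^2}{\mu^2+\sigma^2},\qquad \nu=\frac{\sigma^2}{n\mu^2},\qquad \delta=\Big(1-\frac{LR}{\mu}\Big)_+ .$$

We call the cap *active* if $\delta>0$.

### 3.2 Normalized loss

In constructions and proofs we rescale to $\mu=L=1$. Theorems are stated in the original units. Projection onto the unit ball cannot decrease $\Phi_e$, so we may assume $\|T\|\le\rho:=1-\delta$. With $\theta:=1-\delta^2=2H$, the fraction of descent lost by an update is

$$\ell_e(u):=1-\frac{\Phi_e(u)}H=1-\frac{2\langle e,u\rangle-\|u\|^2}{\theta}. \tag{3}$$

This loss is nonnegative for $\|u\|\le\rho$, and it equals $\|e-u\|^2$ when $\delta=0$. We write $S_i=G_1+\dots+G_i$.

## 4 OPTIMAL UPDATES FROM A FINITE BATCH

We first bound the value from both sides and then determine when each bound is exact. Appendices A–C contain the proofs.

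### 4.1 How much progress can a batch guarantee?

The batch mean has variance at most $\sigma^2/n$. Applying the single-observation rule to it therefore guarantees $H/(1+\nu)$.

For an upper bound, let the observations be independent, equal to $\mu e/p$ with probability $p$ and to zero otherwise. This law satisfies (1). Given a rule $T$, choose $e$ with $\langle e,T(0,\dots,0)\rangle\le0$. The payoff is then nonpositive with probability at least $(1-p)^n$, and it never exceeds $H$. Hence

$$\frac{H}{1+\nu}\le V_n\le V_n^{\rm iid}\le\big[1-(1-p)^n\big]H. \tag{4}$$

Both ends equal $pH$ at $n=1$. To attain the right end for larger $n$, a rule must shrink its loss by the factor $1-p$ with each observation, under every admissible law.

### 4.2 A recursive rule and its exact range of optimality

A *state* is a pair $(c,w)\in\mathbb R\times\mathbb R^d$ with $c>0$ and $c\ge2\|w\|$. It represents the function $F(e)=c-2\langle w,e\rangle$ on the unit sphere. Write

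$$c=\alpha^2+\beta^2,\qquad w=\alpha\beta v,\qquad \alpha\ge\beta\ge0,\quad\|v\|=1,$$

with a fixed choice of $v$ when $w=0$. For $\varepsilon\in[0,1]$, put $N_\varepsilon(c,w)=\alpha^2+\varepsilon\beta^2$. We will show that $N_{\delta^2}(c,w)\ge1$ suffices for some feasible update to have loss at most $F(e)$ in every direction.

Let $t=1/\sigma^2$. Given a state and a level $\varepsilon$, compute

$$N=\alpha^2+\varepsilon\beta^2,\quad \eta=\frac{\varepsilon(\alpha^2-\beta^2)^2}{N^2},\quad k=\frac{(1+\varepsilon)\alpha\beta}{N(1+t\eta)},\quad a=\beta-k\alpha,\quad b=\alpha-k\beta .$$

On receiving an observation $G$, set $y=pG$ and move to

$$c^+=\frac{\|\alpha v+ay\|^2+\|\beta v+by\|^2}{1+tk^2},\qquad w^+=\frac{(\alpha\beta+ab\|y\|^2)v+(\alpha b+\beta a)y}{1+tk^2}. \tag{5}$$

This transition contracts $F(e)$ by $1-p$ in expectation, for every $e$. It also preserves the condition $N_\varepsilon\ge1$, provided $1/(1+\varepsilon)$ decreases by $1/(\sigma^2-1)$ at each step. The levels must be nonnegative and end at $\delta^2$, which limits the number of steps.

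Fix an integer $0\le m\le n-1$ such that

$$m=0\qquad\text{or}\qquad m(1+\delta^2)\le\delta^2(\sigma^2-1). \tag{6}$$

**The rule $T^{(m)}$.**

1. Start from $w=S_{n-m}/(n-m+\sigma^2)$ and $c=1+\|w\|^2$.
2. For $i=n-m+1,\dots,n$, apply (5) to $G_i$ at the level $\varepsilon_i$ defined by
$$\frac1{1+\varepsilon_i}=\frac1{1+\delta^2}+\frac{n-i}{\sigma^2-1}. \tag{7}$$
3. Output $\operatorname{clip}_\rho(\theta w)$.

The rule uses $O(nd)$ operations and $O(d)$ memory. Appendix A shows that every admissible law satisfies

$$\mathbb E\,\ell_e(T^{(m)})\le\frac{\sigma^2}{\sigma^2+n-m}(1-p)^m. \tag{8}$$

The choice $m=0$ is averaging, and every $m\ge1$ allowed by (6) gives a strictly better guarantee. If $m=n-1$ is allowed, (8) matches the upper bound in (4). If it is not, a perturbation of the two-point law shows that no rule reaches that bound.

**Theorem 1 (Exact batch minimax guarantee).** *Let $n\ge2$ and $d\ge1$. Then*

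$$V_n=\Big[1-\Big(\frac{\sigma^2}{\mu^2+\sigma^2}\Big)^{n}\Big]H\qquad\text{if and only if}\qquad \delta^2\Big(\frac{\sigma^2}{\mu^2}-n\Big)\ge n-1. \tag{9}$$

*Under this condition, $V_n^{\rm iid}=V_n$, and the rescaled rule $T^{(n-1)}$ attains both values.*

Sufficiency is proved in Appendix A and necessity in Appendix B.

For example, take $\mu=L=1$, $\sigma=2$ and $R=0.2$, the parameters of a scalar experiment in Anonymous (2026). Two observations guarantee exactly $0.36H$, whereas their mean guarantees $H/3$. At the threshold in (9), as $\delta\to1$ and $n\to\infty$, the corresponding fractions tend to $1-\exp(-1/2)\approx0.393$ and $1/3$.

### 4.3 When is the batch mean enough?

If averaging is optimal, then the posterior mean of $e$ under a least-favorable prior must be linear in the observations. This forces its first $n-1$ increments to be nonzero and mutually orthogonal, which requires $d\ge n-1$. An active cap imposes a further condition that cannot hold when $n\ge2$.

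**Theorem 2 (Exact range of optimality of averaging).** *Under (1), the best guarantee among rules that depend only on the batch mean is $H/(1+\nu)$. For $n\ge2$,*

$$V_n=\frac H{1+\nu}\iff \delta=0\ \text{ and }\ n\le d+1,$$

$$V_n^{\rm iid}=\frac H{1+\nu}\iff \delta=0\ \text{ and }\ n=2.$$

Appendix C gives the proof.

## 5 OPTIMAL UPDATES FROM LARGER BATCHES

We now consider batch sizes beyond these thresholds. Both results of this section are proved in Appendix D.

### 5.1 An inactive cap

Let $\delta=0$ and $d=1$. If a rule is affine in each observation separately, its squared error is a convex quadratic in each observation. Its worst-case risk then depends only on the prescribed moments. Every function on a product of two-point sets has such an extension, including the Bayes rule for observations in $\{\pm p^{-1/2}\}$. With $\lambda=\operatorname{artanh}\sqrt p$, that extension is

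$$Q(z)=\sum_{\zeta\in\{\pm1\}^n}\tanh\Big(\lambda\sum_i\zeta_i\Big)\prod_{i=1}^n\frac{1+\sqrt p\,\zeta_iz_i}{2}. \tag{10}$$

In higher dimensions, Gaussian noise limits the possible gain over averaging.

**Theorem 3 (Arbitrary batch size with an inactive cap).** *Let $\delta=0$ and $n\ge1$. If $d=1$, then*

$$V_n=V_n^{\rm iid}=\Big[1-\frac{(1-p)^{n/2}}{2^n}\sum_{j=0}^n\binom nj\frac1{\cosh((2j-n)\lambda)}\Big]H, \tag{11}$$

*and $(\mu/L)\operatorname{clip}_1(Q(z/\mu))$ is optimal. If $d\ge2$, then*

$$\frac H{1+\nu}\le V_n\le V_n^{\rm iid}\le\frac H{1+(1-1/d)^2\nu}. \tag{12}$$

### 5.2 The large-batch constant

In the worst case for averaging, the mean vanishes with probability about $\nu$. A rule that examines three separate blocks can reduce the probability of a large error to $o(\nu)$. Only small angular errors then matter, and an active cap lowers their cost.

**Theorem 4 (Sharp large-batch loss).** *Uniformly over $d\ge2$, $n\ge3$ and $\delta\in[0,1)$, both $H-V_n$ and $H-V_n^{\rm iid}$ equal*

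$$\frac{H\nu}{1+\delta}\big(1+O(\nu^{1/5})\big)\qquad\text{as }\nu\to0 .$$

Averaging loses $H\nu/(1+\nu)$ under (1). It therefore needs asymptotically $1+\delta$ times as many observations for the same guarantee.

## 6 CONCLUSION AND LIMITATIONS

The single-observation minimax value has two natural extensions to batches, and Theorems 1 and 2 give the exact range of each. Theorems 3 and 4 cover arbitrary batch sizes with an inactive cap, and large batches with any cap in dimension at least two.

We do not obtain a closed form for all parameters. In the remaining cases, (4) determines the value within the factor $\max_{x>0}(1+1/x)(1-\exp(-x))\approx1.30$, since $(1-p)^n\ge\exp(-1/\nu)$. The necessity part of Theorem 1 uses dependent noise, so the exact i.i.d. threshold remains open. All results concern one step with a known gradient norm. We have not shown that the recursive rule keeps its guarantee when only a lower bound on that norm is known.

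## A PROOF OF THE GUARANTEE FOR THE RECURSIVE RULE

### A.1 From a state to an update

**Lemma A.1 (Terminal certificate).** *If $N_{\delta^2}(c,w)\ge1$, then $\ell_e(\operatorname{clip}_\rho(\theta w))\le c-2\langle w,e\rangle$ for every unit vector $e$.*

*Proof.* Suppose first that $\|w\|\le\rho/\theta=1/(1+\delta)$. The loss is then $1+\theta\|w\|^2-2\langle w,e\rangle$, so we need $c\ge1+\theta\|w\|^2$. If $\alpha\le1$, then

$$c=N_{\delta^2}(c,w)+\theta\beta^2\ge1+\theta\alpha^2\beta^2 .$$

If $\alpha>1$, then $\beta\le1$ and $c-1-\|w\|^2=(\alpha^2-1)(1-\beta^2)\ge0$.

If $\|w\|>\rho/\theta$, the update is $\rho v$. Since $\theta+\rho^2=2\rho$,

$$\ell_e(\rho v)=\frac{2\rho}\theta(1-\langle v,e\rangle)\le2\|w\|(1-\langle v,e\rangle)\le c-2\langle w,e\rangle.\qquad\square$$

### A.2 Two properties of the transition

**Lemma A.2 (Contraction in every direction).** *If $\|e\|=1$, $\mathbb EG=e$ and $\mathbb E\|G-e\|^2\le\sigma^2$, then (5) satisfies*

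$$\mathbb E[c^+-2\langle w^+,e\rangle]\le(1-p)(c-2\langle w,e\rangle).$$

*Proof.* Put $\tau=\langle v,e\rangle$ and $F=\alpha^2+\beta^2-2\alpha\beta\tau$. Expanding (5) gives

$$(1+tk^2)(c^+-2\langle w^+,e\rangle)=F+2(\alpha a+\beta b)\langle v,y\rangle-2(\alpha b+\beta a)\langle e,y\rangle+(a^2+b^2-2ab\tau)\|y\|^2 .$$

The last coefficient is nonnegative, $\mathbb Ey=pe$, and $\mathbb E\|y\|^2\le p$. The expectation of the right side is therefore at most

$$(1-p)F+p\big[(\alpha-b)^2+(\beta-a)^2-2\tau(\alpha-b)(\beta-a)\big].$$

Since $\alpha-b=k\beta$ and $\beta-a=k\alpha$, the bracket equals $k^2F$. Finally, $1-p+pk^2=(1-p)(1+tk^2)$. $\square$

**Lemma A.3 (Change of level).** *Let $t\le1/3$ and $0<\varepsilon\le1$. Suppose that*

$$\varepsilon^-:=\varepsilon-\frac{t(1+\varepsilon)^2}{1+t\varepsilon}\ge0 .$$

*Then, for every $y$, the pair $(c^+,w^+)$ is a state and $N_\varepsilon(c^+,w^+)\ge N_{\varepsilon^-}(c,w)$.*

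*Proof.* Write $D=\alpha^2-\beta^2$, $X=\|\alpha v+ay\|$ and $Y=\|\beta v+by\|$.

*Signs of the coefficients.* Since $tD\le N$,

$$(1+\varepsilon)\beta^2\le N\le N(1+t\eta)=N+t\varepsilon D^2/N\le N+\varepsilon D=(1+\varepsilon)\alpha^2 .$$

Hence $k\alpha\ge\beta$ and $k\beta\le\alpha$. Equivalently, $a\le0\le b$.

*Reduction to $X$ and $Y$.* Direct expansion gives

$$X^2Y^2-\big\|(\alpha\beta+ab\|y\|^2)v+(\alpha b+\beta a)y\big\|^2=-4\alpha\beta ab\big(\|y\|^2-\langle v,y\rangle^2\big)\ge0 .$$

Thus $c^+\ge2\|w^+\|$ and $\sqrt{(c^+)^2-4\|w^+\|^2}\ge|X^2-Y^2|/(1+tk^2)$. The formula

$$N_\varepsilon(c,w)=\tfrac{1+\varepsilon}2\,c+\tfrac{1-\varepsilon}2\sqrt{c^2-4\|w\|^2}$$

now yields

$$N_\varepsilon(c^+,w^+)\ge\frac{X^2+\varepsilon Y^2}{1+tk^2}. \tag{A.1}$$

*A bound independent of $y$.* We claim that

$$X^2+\varepsilon Y^2\ge\frac N{1+t^2\eta k^2}. \tag{A.2}$$

If $D=0$, then $\eta=0$, $k=1$ and $a=b=0$, so equality holds. Suppose $D>0$. The identities $\alpha b-\beta a=D$ and $\alpha a+\varepsilon\beta b=t\eta kN$ give

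$$N(a^2+\varepsilon b^2)=\varepsilon D^2+(t\eta kN)^2=\varepsilon D^2(1+t^2\eta k^2).$$

Also $b(\alpha v+ay)-a(\beta v+by)=Dv$. By Cauchy–Schwarz, $\varepsilon D^2\le(a^2+\varepsilon b^2)(X^2+\varepsilon Y^2)$, which proves (A.2).

*Conclusion.* Combine (A.1) and (A.2) with $1/[(1+r)(1+s)]\ge1-r-s$ for $r,s\ge0$. This gives

$$N_\varepsilon(c^+,w^+)\ge N-Ntk^2(1+t\eta)=N-\frac{t(1+\varepsilon)^2\alpha^2\beta^2}{N(1+t\eta)} .$$

Because $D^2/N\ge2D-N$ and $t(2+\varepsilon)\le1$,

$$N(1+t\eta)\ge\alpha^2(1+t\varepsilon)+\varepsilon\beta^2\big(1-t(2+\varepsilon)\big)\ge\alpha^2(1+t\varepsilon).$$

Therefore $N_\varepsilon(c^+,w^+)\ge\alpha^2+\varepsilon^-\beta^2>0$. In particular $c^+>0$. $\square$

### A.3 Proof of (8) and of sufficiency in Theorem 1

The initial state has $\alpha=\max\{1,\|w\|\}$, so $N_\varepsilon\ge1$ at every level. It represents $\|e-w\|^2$. By orthogonality of martingale differences,

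$$\mathbb E\|e-w\|^2\le\frac{\sigma^4+(n-m)\sigma^2}{(n-m+\sigma^2)^2}=\frac{\sigma^2}{n-m+\sigma^2}.$$

For $m=0$, Lemma A.1 proves (8).

For $m\ge1$, condition (6) implies $\sigma^2\ge3$. It also implies that the levels (7) satisfy $0\le\varepsilon_{n-m}<\dots<\varepsilon_n=\delta^2$. The definition of $\varepsilon^-$ is equivalent to

$$\frac1{1+\varepsilon^-}=\frac1{1+\varepsilon}+\frac1{\sigma^2-1},$$

so $\varepsilon_i^-=\varepsilon_{i-1}$. By Lemma A.3, the final state satisfies $N_{\delta^2}\ge1$ for every sequence of observations. Apply Lemma A.1, and then apply Lemma A.2 conditionally at each of the $m$ transitions. This proves (8).

For $m=n-1\ge1$, condition (6) is the inequality in (9), and the right side of (8) is $(1-p)^n$. Together with (4), this proves sufficiency for both observation models. $\square$

## B NECESSITY OF THE THRESHOLD

Assume $\delta^2(\sigma^2-n)<n-1$ and put $j=n-1$. We construct a prior under which every rule has average loss at least $\Lambda(1-p)^n$, for a fixed $\Lambda>1$. All vectors in the construction lie on one line, which we identify with $\mathbb R$. Let $e=\pm1$ with equal probabilities.

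Take small real parameters $x\ne0$ and $\omega$, and define $q\in(0,1)$ by $1-q=(1-p)\cosh^2x$. Given $e$, let

$$pG_1=\begin{cases}e&\text{with probability }q,\\ \zeta\tanh x&\text{with probability }\tfrac12(1-q)(1+\zeta e\tanh x),\quad\zeta=\pm1.\end{cases}$$

Since $q+(1-q)\tanh^2x=p$, we have $\mathbb EG_1=e$ and $\mathbb EG_1^2=1+\sigma^2$.

After the first outcome, set all remaining observations equal to $e$. After the outcome indexed by $\zeta$, draw them independently from the law with atoms $-\zeta\omega$ and $e+\sigma^2/(e+\zeta\omega)$, where the first atom has probability

$$\frac{\sigma^2}{\sigma^2+(e+\zeta\omega)^2}=\frac{1-p}{1+2pe\zeta\omega+p\omega^2}.$$

This law has mean $e$ and variance $\sigma^2$, so (1) holds.

The loss is nonnegative, so we may count only the two sequences $\pm(p^{-1}\tanh x,-\omega,\dots,-\omega)$. The joint probability of $e$ and the sequence with the plus sign is

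$$\pi_e=\tfrac14(1-p)^n\cosh(x)\exp(ex)\,(1+2pe\omega+p\omega^2)^{-j}.$$

Put $z=\frac12\log(\pi_1/\pi_{-1})=x-2jp\omega+O(|\omega|^3)$. Minimizing (3) over all $u\in\mathbb R^d$ gives

$$\sum_{e=\pm1}\pi_e\ell_e(u)\ge(\pi_1+\pi_{-1})\Big(1-\frac{\tanh^2z}\theta\Big).$$

The other sequence gives the same bound by symmetry. Since $\pi_1+\pi_{-1}=2\sqrt{\pi_1\pi_{-1}}\cosh z$, every rule has average loss at least $\Lambda(1-p)^n$, where

$$\Lambda=\cosh x\,\cosh z\,\Big(1-\frac{\tanh^2z}{\theta}\Big)\big[(1+p\omega^2)^2-4p^2\omega^2\big]^{-j/2}.$$

Set $h=2jp\omega$, $\Gamma=(1+\delta^2)/\theta$ and $B=(\sigma^2-1)/(2j)$. Expansion at the origin gives

$$2\log\Lambda=x^2-\Gamma(x-h)^2-Bh^2+O\big((x^2+h^2)^2\big).$$

The determinant of this quadratic form is

$$(\Gamma-1)B-\Gamma=\frac{\delta^2(\sigma^2-n)-(n-1)}{j\theta}<0 .$$

The form is therefore positive on a nonempty open cone. A sufficiently small point of that cone with $x\ne0$ gives $\Lambda>1$. This completes the proof of Theorem 1. $\square$

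## C THE RANGE OF OPTIMALITY OF AVERAGING

This appendix proves Theorem 2. The guarantee $H/(1+\nu)$ corresponds to the loss $\sigma^2/(n+\sigma^2)$, which $T^{(0)}$ achieves.

### C.1 Rules based on the mean

We use a discrete version of the parabolic martingale (Émery, 1989). Let $Y_0=(n-\sigma^2)/2$, and let $(Y_i)$ be the martingale with $Y_i\in\{\pm(Y_0^2+i\sigma^2)^{1/2}\}$. It exists because these radii increase, and its increments have conditional variance $\sigma^2$.

The observations $G_i=(1+Y_i-Y_{i-1})e$ therefore satisfy (1). Since $|Y_n|=(n+\sigma^2)/2$, their sum is either $0$ or $(n+\sigma^2)e$. By unbiasedness, it is $0$ with probability $\sigma^2/(n+\sigma^2)$.

If a rule outputs $u_0$ when the mean is zero, choose $e$ with $\langle e,u_0\rangle\le0$. Its expected loss is then at least $\sigma^2/(n+\sigma^2)$. This proves the first assertion.

### C.2 Existence of a least-favorable prior

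**Lemma C.1.** *In either observation model, some prior on the admissible pairs $(e,P)$ has Bayes loss equal to the minimax loss.*

*Proof.* The admissible laws are tight by the second-moment bound. Conditions (1) are equivalent to

$$\mathbb E[\varphi\,(G_i-e)]=0,\qquad \mathbb E[\varphi\,\|G_i-e\|^2]\le\sigma^2\,\mathbb E\varphi$$

for all bounded continuous $\varphi=\varphi(G_1,\dots,G_{i-1})\ge0$. These relations pass to weak limits, by uniform integrability and lower semicontinuity respectively. The i.i.d. property also passes to weak limits. The set of admissible pairs is thus compact, and so is the set of priors on it.

For continuous rules, the average loss is continuous and affine in the prior. It is convex in the rule and continuous in the supremum norm. Sion's theorem (1958) allows the infimum and supremum of a separately continuous convex–concave function on convex sets to be exchanged when one set is compact. The supremum over priors is attained, by upper semicontinuity.

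Under each prior, continuous feasible rules are $L^2$-dense in the feasible rules. Hence some prior has Bayes loss equal to the minimax loss over continuous rules. This is at least the minimax loss over all rules, and no Bayes loss can exceed the latter. $\square$

### C.3 Necessary conditions

Let $n\ge2$, suppose that the minimax loss is $\sigma^2/(n+\sigma^2)$, and take the prior from Lemma C.1. Put

$$\mathcal F_i=\sigma(G_1,\dots,G_i),\qquad M_i=\mathbb E[e\mid\mathcal F_i],\qquad r_i=1-\|M_i\|^2=\mathbb E\big[\|e-M_i\|^2\mid\mathcal F_i\big].$$

The smallest posterior loss is $1-g(\|M_n\|)$, where $g(s)=s^2/\theta$ on $[0,\rho]$ and $g(s)=(2\rho s-\rho^2)/\theta$ on $[\rho,1]$. The function $g(s)-s^2$ is nonnegative on $[0,\rho]$, concave on $[\rho,1]$, and zero at $1$. Thus $g(s)\ge s^2$. If $\delta>0$, equality holds only at $0$ and $1$. Consequently,

$$\frac{\sigma^2}{n+\sigma^2}=\mathbb E[1-g(\|M_n\|)]\le\mathbb E\|e-M_n\|^2\le\mathbb E\Big\|e-\frac{S_n}{n+\sigma^2}\Big\|^2\le\frac{\sigma^2}{n+\sigma^2}. \tag{C.1}$$

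Equality holds throughout. Hence, almost surely, $M_n=S_n/(n+\sigma^2)$ and $\mathbb E[\|G_{i+1}-e\|^2\mid e,\mathcal F_i]=\sigma^2$ for $i<n$.

Conditioning the first identity on $\mathcal F_i$ gives $(n+\sigma^2)M_i=S_i+(n-i)M_i$. Therefore

$$M_i=\frac{S_i}{i+\sigma^2},\qquad M_{i+1}=M_i+\frac{G_{i+1}-M_i}{i+1+\sigma^2}.$$

By the definition of $M_{i+1}$ as a conditional mean,

$$0=\mathbb E[\langle e-M_{i+1},G_{i+1}-M_i\rangle\mid\mathcal F_i]=r_i-\frac{r_i+\sigma^2}{i+1+\sigma^2}.$$

It follows that

$$r_i=\frac{\sigma^2}{i+\sigma^2},\qquad\|S_i\|^2=i(i+\sigma^2)\qquad(0\le i\le n-1). \tag{C.2}$$

*The cap is inactive.* If $\delta>0$, equality in (C.1) forces $\|M_n\|\in\{0,1\}$, and hence $M_n\in\{0,e\}$. Then $S_{n-1}+e=\mathbb E[S_n\mid e,\mathcal F_{n-1}]$ is a nonnegative multiple of $e$. Since $\|S_{n-1}\|>1$ by (C.2), we obtain $e=S_{n-1}/\|S_{n-1}\|$. This contradicts $r_{n-1}>0$.

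*The dimension is at least $n-1$.* For $i\le n-2$, substitute (C.2) into

$$\mathbb E[\|S_{i+1}\|^2\mid e,\mathcal F_i]=\|S_i\|^2+2\langle S_i,e\rangle+1+\sigma^2 .$$

This gives $\langle S_i,e\rangle=i$. Conditioning on $\mathcal F_j$ yields $\langle M_i,M_j\rangle=i/(i+\sigma^2)$ for $i<j\le n-1$, and (C.2) gives the same identity for $i=j$. The vectors $M_i-M_{i-1}$, $1\le i\le n-1$, are thus nonzero and mutually orthogonal. Hence $d\ge n-1$.

*In the i.i.d. model, $n=2$.* If $n\ge3$, then (C.2) and exchangeability give $\|G_1\|^2=\|G_2\|^2=1+\sigma^2$ and $\|G_1+G_2\|^2=4+2\sigma^2$. Thus $\|G_1-G_2\|^2=2\sigma^2$ almost surely. But every law on $\mathbb R^d$ gives positive mass to some ball of radius $\sigma/2$, and two independent draws both fall in that ball with positive probability. This is a contradiction.

### C.4 A matching prior

Let $\delta=0$ and $2\le n\le d+1$, and draw $e$ uniformly from the unit sphere. We construct the first $n-2$ observations so that the following property holds. Given $\mathcal F_i$, the vector $e-M_i$ is uniform on the sphere of squared radius $r_i=\sigma^2/(i+\sigma^2)$ in an $\mathcal F_i$-measurable subspace $E_i$ of dimension $d-i$. This holds for $i=0$.

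Suppose it holds for some $i<n-2$, so that $\dim E_i\ge2$. Put $x=e-M_i$. Draw $\xi$ uniformly from the sphere of radius $\sigma$ in $E_i\cap x^\perp$, and set $G_{i+1}=e+\xi$. This satisfies (1).

The observed vector $Z=G_{i+1}-M_i$ has $\|Z\|^2=r_i+\sigma^2$ and $\langle x,Z\rangle=r_i$. The conditional law of $(x,Z)$ is invariant under orthogonal maps of $E_i$. Given $Z$, the vector $x-r_iZ/(r_i+\sigma^2)$ is therefore uniform on a sphere in $E_{i+1}=E_i\cap Z^\perp$. Its squared radius is $r_i\sigma^2/(r_i+\sigma^2)=r_{i+1}$, which completes the induction.

For the last two observations, put $x=e-M_{n-2}$, $r=r_{n-2}$ and $\kappa=r/(r+\sigma^2)$. Let

$$G_i=M_{n-2}+\zeta_i\,x/\sqrt\kappa\qquad(i=n-1,n),$$

where the $\zeta_i$ are independent signs with mean $\sqrt\kappa$. Again (1) holds.

Given $\mathcal F_{n-2}$ and the line through $x$, the two possible values of $x$ are equally likely. If the last two observations disagree, the posterior mean of $x$ is zero. They agree with probability $(1+\kappa)/2$, and the posterior mean then has norm $2\sqrt{r\kappa}/(1+\kappa)$. The Bayes loss is therefore

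$$r-\frac{2r\kappa}{1+\kappa}=\frac{r\sigma^2}{\sigma^2+2r}=\frac{\sigma^2}{n+\sigma^2}.$$

For $n=2$ these observations are i.i.d. given $e$. This completes the proof of Theorem 2. $\square$

## D PROOFS FOR LARGER BATCHES

### D.1 Proof of Theorem 3

*Dimension one.* Given $e=\pm1$, let $B_1,\dots,B_n$ be independent with

$$\mathbb P(B_i=\zeta p^{-1/2})=\tfrac12(1+\zeta e\sqrt p)=\tfrac12\sqrt{1-p}\,\exp(\lambda\zeta e),\qquad\zeta=\pm1 .$$

Each $B_i$ has mean $e$ and variance $\sigma^2$. Under the uniform prior on $e$, a sequence with $j$ positive entries has probability $2^{-n}(1-p)^{n/2}\cosh((2j-n)\lambda)$. Its posterior mean is $\tanh((2j-n)\lambda)=Q(B)$. Summing the posterior variances shows that the Bayes loss $\mathcal R$ is the term subtracted inside the bracket of (11). By symmetry, $\mathbb E(e-Q(B))^2=\mathcal R$ for each fixed $e$.

Now fix $e$, let $G$ satisfy (1), and take $B$ independent of $G$. The nonnegative function $J(z)=(e-Q(z))^2$ is a convex quadratic in each coordinate. Conditioning on $G_1,\dots,G_{i-1},B_{i+1},\dots,B_n$ and using (1) gives

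$$\mathbb EJ(G_1,\dots,G_i,B_{i+1},\dots,B_n)\le\mathbb EJ(G_1,\dots,G_{i-1},B_i,\dots,B_n).$$

Chaining these inequalities yields $\mathbb EJ(G)\le\mathcal R$. Clipping to $[-1,1]$ cannot increase the error. This proves (11) in both models.

*Higher dimensions.* Let $e$ be uniform on the sphere, and let the $G_i$ be i.i.d. $\mathcal N(e,\sigma^2I_d/d)$ given $e$. Write $\bar G=S_n/n$, $\kappa=d\|\bar G\|/\nu$ and $\tau=\langle e,\bar G\rangle/\|\bar G\|$. The posterior density of $\tau$ is proportional to $(1-\tau^2)^{(d-3)/2}\exp(\kappa\tau)$. The posterior mean of $e$ has norm $A=\mathbb E[\tau\mid G]$, so $V_n^{\rm iid}\le H\,\mathbb EA^2$.

Integration by parts gives

$$(d-1)A=\kappa\,\mathbb E[1-\tau^2\mid G]\le\kappa(1-A^2).$$

The function $\psi(s)=s/(1-s)^2$ is increasing and convex on $[0,1)$. With $\gamma=(1-1/d)^2$, Jensen's inequality yields

$$\psi(\mathbb EA^2)\le\frac{\mathbb E\kappa^2}{(d-1)^2}=\frac{1+\nu}{\gamma\nu^2}\le\frac{1+\gamma\nu}{\gamma^2\nu^2}=\psi\Big(\frac1{1+\gamma\nu}\Big).$$

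Together with (4), this proves (12). $\square$

### D.2 Proof of Theorem 4

For $\|u\|\le\rho$, expansion of (3) gives

$$\ell_e(u)=\frac{\|e-u/\rho\|^2+\delta(1-\|u/\rho\|^2)}{1+\delta}. \tag{D.1}$$

It therefore suffices to construct a unit-vector estimator of $e$ with mean squared error at most $\nu(1+O(\nu^{1/5}))$ under (1), and to prove a matching lower bound for all estimators under i.i.d. noise.

*Upper bound on the error.* Let $r=\nu^{1/5}\le1/12$. Split the batch into three consecutive blocks, each of size at least $\lfloor n/3\rfloor\ge n/5$. Call a block bad if its mean is farther than $r$ from $e$. Given the earlier blocks, this has probability at most $5\nu/r^2$. Hence two or more blocks are bad with probability at most $75\nu^2/r^4$.

Select the first block mean that is within $2r$ of another, or the first block mean if there is none. Project $S_n/n$ onto the ball of radius $3r$ around the selected point, and call the result $X$. Set $\hat e=X/\|X\|$, using a fixed unit vector if $X=0$.

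If at most one block is bad, this ball contains $e$. Then $\|X-e\|\le\|S_n/n-e\|$ and $\|X\|\ge1-6r$. Since $\|X-e\|^2=(\|X\|-1)^2+\|X\|\,\|\hat e-e\|^2$,

$$\mathbb E\|\hat e-e\|^2\le\frac\nu{1-6r}+\frac{300\nu^2}{r^4}\le\nu(1+312\nu^{1/5}).$$

By (D.1), the rule $\rho\hat e$ has the required loss.

*Lower bound on the error.* Let $r=\nu^{1/3}\le1/2$ and $e_s=(s,\sqrt{1-s^2},0,\dots,0)$ for $|s|\le r$. Use i.i.d. Gaussian noise whose first two coordinates are independent with variances $(1-r)\sigma^2$ and $r\sigma^2$, and whose other coordinates vanish. The Fisher information of the batch is

$$I(s)=\frac1\nu\Big(\frac1{1-r}+\frac{s^2}{r(1-s^2)}\Big)\le\frac{1+4r}\nu .$$

Give $s$ the prior density $q(s)=r^{-1}\cos^2(\pi s/(2r))$ on $[-r,r]$. It vanishes at the endpoints and has $\int(q')^2/q=\pi^2/r^2$. The van Trees inequality (Gill & Levit, 1995) states that every estimator $\hat s$ satisfies

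$$\mathbb E(\hat s-s)^2\ge\Big(\mathbb EI(s)+\int\frac{(q')^2}{q}\Big)^{-1}\ge\frac{\nu}{1+(4+\pi^2)\nu^{1/3}} .$$

Apply this to the first coordinate of $T/\rho$ and use (D.1). Since $V_n\le V_n^{\rm iid}$, the two bounds prove the theorem for both models. $\square$
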